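\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Convergence Proof for Stochastic Low-Rank Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank adaptation (LoRA) fine-tunes a model by training a product of two
thin matrices. Wang, Liu, and Lui proved that, for a smooth lower-bounded loss
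and finite-variance noise, LoRA-NSGDM reaches an $\epsilon$-stationary point
after $\Ocal(\epsilon^{-8})$ oracle calls. We give a simpler, self-contained
proof. Along any trajectory, the increments of the factor gradient are
dominated by those of a scalar cubic, so they telescope. This gives one
deterministic inequality for normalized steps in arbitrary directions, and the
theorem follows from the variance bound for a moving average. The same
inequality gives their $\Ocal(\epsilon^{-6})$ bound for LoRA-STORM, and the same
cubic gives their $\Ocal(\epsilon^{-4})$ bound for LoRA-GD. The algorithms and
assumptions are unchanged, and the dependence on every problem parameter is at
least as good.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
In low-rank adaptation (LoRA), a pretrained weight matrix is held fixed and a
correction $BA$ is learned, where $B\in\R^{m\times r}$ and
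$A\in\R^{r\times n}$~\citep{hu2022}. After absorbing the pretrained weights and
any scaling into the loss $f:\R^{m\times n}\to\R$, the task is
\[
  \min_{V}\ J(V):=f(BA),
  \qquad V=\begin{bmatrix}B\\A^\top\end{bmatrix}\in\R^{(m+n)\times r}.
\]

The obstacle to a convergence proof is that both the curvature of $J$ and the
noise in its stochastic gradients can grow with $V$, even when they are bounded
for $f$. \citet{mu2026} showed that gradient descent (LoRA-GD) still finds an
$\epsilon$-stationary point within $\exp(\Ocal(\epsilon^{-2}))$ steps.
\citet{wang2026} reduced this to $\Ocal(\epsilon^{-4})$ and proved the central
result for the stochastic setting: normalized SGD with momentum (LoRA-NSGDM)
needs $\Ocal(\epsilon^{-8})$ samples under finite variance alone. With
mean-square smoothness, their LoRA-STORM needs $\Ocal(\epsilon^{-6})$.

Their proof for LoRA-NSGDM computes a smoothness constant on a ball containing
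the iterates and then follows \citet{cutkosky2020}. It estimates three
deterministic errors separately: the Taylor remainder of a step, the drift of
the gradient, and the initialization error of the momentum. All three measure
how far the gradient has moved, which suggests a first question.

\begin{center}
  \setlength{\fboxsep}{8pt}
  \fbox{\parbox{0.86\linewidth}{
    \textit{Q1. Can a single estimate cover all the deterministic errors of
    both stochastic methods?}}}
\end{center}

Their proof for LoRA-GD takes a different route. It imports a quartic descent
inequality and a one-step lemma from \citet{mu2026}, solves a recursion for the
squared factor norm, and bounds the sum of the stepsizes from below.

\begin{center}
  \setlength{\fboxsep}{8pt}
  \fbox{\parbox{0.86\linewidth}{
    \textit{Q2. Can LoRA-GD be analyzed with neither the quartic inequality nor
    the norm recursion?}}}
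\end{center}

Both can be done, starting from one comparison between $\nabla J$ and a scalar
cubic (Lemma~\ref{lem:cubic}).
\begin{itemize}[leftmargin=*]
\item For LoRA-GD, the cubic gives descent directly. A descent path whose slope
  exceeds $\epsilon$ has length $\Ocal(1/\epsilon)$, and this replaces the norm
  recursion (Section~\ref{sec:gd}).
\item For LoRA-NSGDM, which is our main subject, we bound one quantity: the
  distance from the noiseless momentum to the gradient, maximized over the
  current step. It contains all three errors above, and its sum is controlled by
  telescoping the cubic. We need no smoothness constant for $J$, no descent
  lemma, and no unrolling of the momentum (Section~\ref{sec:nsgdm}).
\item LoRA-STORM is covered by a special case of the same inequality. Only its
  centered noise remains to be estimated, so mean-square smoothness need not be
  proved for the factor oracle (Section~\ref{sec:storm}).
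\end{itemize}
The rates are due to \citet{wang2026}; our contribution is the proofs.
Table~\ref{tab:comparison} compares the two approaches.

\begin{table}[t]
  \centering
  \small
  \caption{Main ingredients of the proofs. MSS stands for mean-square
  smoothness.}
  \label{tab:comparison}
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{@{}llp{5.8cm}p{4.8cm}@{}}
    \toprule
    Method & Complexity & \citet{wang2026} & Here, after Lemma~\ref{lem:cubic}\\
    \midrule
    LoRA-GD & $\Ocal(\epsilon^{-4})$
      & Two imported descent lemmas, norm recursion, stepsize sum
      & Direct descent and a length bound\\
    LoRA-NSGDM & $\Ocal(\epsilon^{-8})$
      & Local smoothness, descent lemma, unrolled tracking bound in three parts
      & Lemma~\ref{lem:pathwise} and a variance recursion\\
    LoRA-STORM & $\Ocal(\epsilon^{-6})$
      & Local smoothness, descent lemma, MSS of the factor oracle, tracking lemma
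      & Lemma~\ref{lem:pathwise} and a variance recursion\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:preliminaries} fixes the setting and states the cubic
comparison. Sections~\ref{sec:gd}--\ref{sec:storm} treat the three methods, and
Section~\ref{sec:conclusion} sums up. Appendix~\ref{app:related} reviews earlier
work and credits the ideas we use. The remaining appendices give complete
proofs. The main theorem, Theorem~\ref{thm:nsgdm}, needs only
Appendices~\ref{app:preliminaries} and~\ref{app:nsgdm}.

\section{Preliminaries}
\label{sec:preliminaries}
All norms and inner products are Frobenius. We work under the assumptions of
\citet{wang2026}, except that their normalization $\rho\ge1$ is needed only for
LoRA-GD.

\begin{assumption}
\label{ass:smooth}
The loss $f$ is differentiable, and $\nabla f$ is $\rho$-Lipschitz for some
$\rho\ge0$.
\end{assumption}

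\begin{assumption}
\label{ass:lower}
For some $f_\star\in\R$, we have $f\ge f_\star$ everywhere.
\end{assumption}

\begin{assumption}
\label{ass:variance}
At each $W\in\R^{m\times n}$, the oracle $\nabla F(W;\xi)$ has mean
$\nabla f(W)$ and satisfies
$\E_\xi\norm{\nabla F(W;\xi)-\nabla f(W)}^2\le\sigma^2$.
\end{assumption}

The initial point $V_0$ is arbitrary but fixed, and $\Delta:=J(V_0)-f_\star$. An
output $V$ is \emph{$\epsilon$-stationary} if $\norm{\nabla J(V)}\le\epsilon$, or
if $\E\norm{\nabla J(V)}\le\epsilon$ when $V$ is random. The samples
$\xi_0,\xi_1,\ldots$ are independent copies of $\xi$. We abbreviate
\[
  W_t:=B_tA_t
  \qquad\text{and}\qquad
  Z_t(W):=\nabla F(W;\xi_t)-\nabla f(W).
\]

For $H\in\R^{m\times n}$, define the bilinear product
\[
  H\star V:=\begin{bmatrix}HA^\top\\H^\top B\end{bmatrix},
  \qquad\text{so that}\qquad
  \norm{H\star V}\le\norm H\,\norm V
\]
by submultiplicativity. The chain rule gives $\nabla J(V)=\nabla f(BA)\star V$,
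and the stochastic factor gradient is $G(V;\xi):=\nabla F(BA;\xi)\star V$.

The next lemma says that if $V$ moves no faster than a scalar $s$, then $BA$
moves no faster than $s^2$, and $\nabla J(V)$ moves no faster than a cubic in
$s$.

\begin{lemma}
\label{lem:cubic}
Suppose Assumption~\ref{ass:smooth} holds, $\norm V\le s$, and
$\norm{V'-V}\le s'-s$. Let
\begin{equation}
  \phi(x):=hx+\rho x^3,
  \label{eq:phi}
\end{equation}
where $h$ is either $\norm{\nabla f(0)}$ or $\norm{\nabla f(BA)}$. Then
$\norm{\nabla J(V)}\le\phi(s)$,
\[
  \norm{B'A'-BA}\le s'^2-s^2,
  \qquad\text{and}\qquad
  \norm{\nabla J(V')-\nabla J(V)}\le\phi(s')-\phi(s).
\]
\end{lemma}

\section{LoRA gradient descent and the length of its trajectory}
\label{sec:gd}
We begin with Algorithm~\ref{alg:gd}, in which $\eta_t=1$ if $d_t=0$.

\begin{algorithm}[H]
  \caption{LoRA-GD~\citep{mu2026}}
  \label{alg:gd}
  \begin{algorithmic}[1]
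    \Require $V_0$, $T\ge1$
    \For{$t=0,\ldots,T-1$}
      \State $d_t\gets\norm{V_t}^2+\norm{\nabla f(W_t)}$ and
        $\eta_t\gets\min\{(4\sqrt2\,\rho d_t)^{-1},1\}$
      \State $V_{t+1}\gets V_t-\eta_t\nabla J(V_t)$
    \EndFor
    \State \Return an iterate among $V_0,\ldots,V_{T-1}$ that minimizes
      $\norm{\nabla J(V_t)}$
  \end{algorithmic}
\end{algorithm}

As long as the gradient norm exceeds $\epsilon$, the objective drops by at least
$\epsilon/2$ per unit of distance traveled. The iterates therefore travel at
most $2\Delta/\epsilon$ before reaching an $\epsilon$-stationary point. Within
this distance the stepsize is $\Omega(\epsilon^2)$, so each step gains
$\Omega(\epsilon^4)$.

\begin{theorem}
\label{thm:gd}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:lower} hold with $\rho\ge1$, and
let $\epsilon\in(0,1]$. The output of Algorithm~\ref{alg:gd} is
$\epsilon$-stationary whenever
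\[
  T\ge\frac{2\Delta\Lambda}{\epsilon^2},
  \qquad\text{where}\qquad
  \Lambda:=1+6\rho\Bigl[\bigl(\norm{V_0}+2\Delta/\epsilon\bigr)^2
    +\sqrt{2\rho\Delta}\Bigr].
\]
\end{theorem}

Put $Q=\Delta(1+\rho\norm{V_0}^2+\rho\Delta+\rho^{3/2}\sqrt\Delta)$. The required
horizon is $\Ocal(1+Q\epsilon^{-2}+\rho\Delta^3\epsilon^{-4})$. Since
$\rho\Delta^3=\Delta\cdot\rho\Delta^2\le Q^2$, this implies the bound
$\Ocal((1+Q^2)\epsilon^{-4})$ of \citet[Theorem~3.1]{wang2026}. It also removes
$\norm{V_0}$ from the coefficient of $\epsilon^{-4}$.

\section{LoRA-NSGDM by telescoping}
\label{sec:nsgdm}
We first state a deterministic inequality for normalized steps and then apply it
to each sample path of LoRA-NSGDM. From here on, $\phi$ is the
cubic~\eqref{eq:phi} with $h=\norm{\nabla f(0)}$, and $D/\norm D$ means $0$ when
$D=0$.

\subsection{One inequality for normalized steps}

\begin{lemma}
\label{lem:pathwise}
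Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:lower} hold. Given $\gamma>0$,
$\alpha\in(0,1]$, and arbitrary matrices $D_0,\ldots,D_{T-1}$, let
\[
  V_{t+1}=V_t-\gamma\frac{D_t}{\norm{D_t}},
  \qquad
  P_t=(1-\alpha)P_{t-1}+\alpha\nabla J(V_t),
  \qquad P_{-1}=0,
\]
and let $s_t=\norm{V_0}+t\gamma$. Then
\begin{equation}
  \sum_{t=0}^{T-1}\norm{\nabla J(V_t)}
  \le\frac\Delta\gamma
  +2\Bigl(\frac{\phi(s_T)}\alpha-\phi(s_0)\Bigr)
  +2\sum_{t=0}^{T-1}\norm{D_t-P_t}.
  \label{eq:pathwise}
\end{equation}
\end{lemma}

The sequence $P_t$ is the momentum formed from exact gradients along the actual
trajectory. It is used only in the analysis.

\subsection{Convergence under finite variance}

\begin{algorithm}[H]
  \caption{LoRA-NSGDM~\citep{wang2026}}
  \label{alg:nsgdm}
  \begin{algorithmic}[1]
    \Require $V_0$, $T\ge1$
    \State $\alpha\gets T^{-1/2}$, $\gamma\gets T^{-7/8}$, $M_{-1}\gets0$
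    \For{$t=0,\ldots,T-1$}
      \State $M_t\gets(1-\alpha)M_{t-1}+\alpha G(V_t;\xi_t)$
      \State $V_{t+1}\gets V_t-\gamma M_t/\norm{M_t}$
    \EndFor
    \State \Return $V_I$ for an independent uniform index
      $I\in\{0,\ldots,T-1\}$
  \end{algorithmic}
\end{algorithm}

For Algorithm~\ref{alg:nsgdm}, the difference $M_t-P_t$ is a moving average of
centered noise, with second moment at most $\alpha\sigma^2s_T^2$. After division
by $T$, each of the three terms in~\eqref{eq:pathwise} is $\Ocal(T^{-1/8})$ in
expectation.

\begin{theorem}
\label{thm:nsgdm}
Let Assumptions~\ref{ass:smooth}--\ref{ass:variance} hold, and put
$c=1+\norm{V_0}$. For every $T\ge1$, Algorithm~\ref{alg:nsgdm} makes $T$ oracle
calls and satisfies
\begin{equation}
  \E\norm{\nabla J(V_I)}
  \le\bigl[\Delta+2c(\norm{\nabla f(0)}+\sigma)+2\rho c^3\bigr]\,T^{-1/8}.
  \label{eq:nsgdm}
\end{equation}
\end{theorem}

Since $c^3\le4(\norm{V_0}^3+c^2)$, the output is $\epsilon$-stationary, for any
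$\epsilon\in(0,1]$, with
\[
  T=\Ocal\Bigl(\bigl[1+\Delta+c(\norm{\nabla f(0)}+\sigma)
    +\rho(\norm{V_0}^3+c^2)\bigr]^8\epsilon^{-8}\Bigr)
\]
and a universal implied constant. This is \citet[Theorem~4.5]{wang2026}.

\section{LoRA-STORM by the same inequality}
\label{sec:storm}
Variance reduction requires more regularity of the oracle.

\begin{assumption}
\label{ass:mss}
For some $\ell\ge0$ and all $W,W'$, we have
$\E_\xi\norm{\nabla F(W;\xi)-\nabla F(W';\xi)}^2\le\ell^2\norm{W-W'}^2$.
\end{assumption}

\begin{algorithm}[H]
  \caption{LoRA-STORM~\citep{wang2026}}
  \label{alg:storm}
  \begin{algorithmic}[1]
    \Require $V_0$, $T\ge1$
    \State $a\gets T^{-2/3}$, $\eta\gets T^{-5/6}$, $D_0\gets G(V_0;\xi_0)$,
      $V_1\gets V_0-\eta D_0/\norm{D_0}$
    \For{$t=1,\ldots,T-1$}
      \State $D_t\gets G(V_t;\xi_t)+(1-a)\bigl(D_{t-1}-G(V_{t-1};\xi_t)\bigr)$
      \State $V_{t+1}\gets V_t-\eta D_t/\norm{D_t}$
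    \EndFor
    \State \Return $V_I$ for an independent uniform index
      $I\in\{0,\ldots,T-1\}$
  \end{algorithmic}
\end{algorithm}

The estimator in Algorithm~\ref{alg:storm} differs from the current gradient
only by accumulated centered noise. We therefore use Lemma~\ref{lem:pathwise}
with $\alpha=1$, for which $P_t=\nabla J(V_t)$.

\begin{theorem}
\label{thm:storm}
Let Assumptions~\ref{ass:lower}--\ref{ass:mss} hold, and put $c=1+\norm{V_0}$.
For every $T\ge1$, Algorithm~\ref{alg:storm} makes $2T-1$ oracle calls and
satisfies
\begin{equation}
  \E\norm{\nabla J(V_I)}
  \le\bigl[\Delta+2\norm{\nabla f(0)}+6\sigma c+12\ell c^2\bigr]\,T^{-1/6}.
  \label{eq:storm}
\end{equation}
\end{theorem}

For $\epsilon\in(0,1]$, the oracle complexity is thus
$\Ocal([1+\Delta+c(\norm{\nabla f(0)}+\sigma)+\ell c^2]^6\epsilon^{-6})$, which
is \citet[Theorem~5.2]{wang2026}.

\section{Conclusion}
\label{sec:conclusion}
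The three convergence theorems of \citet{wang2026} follow from comparing the
LoRA gradient with a cubic in the distance traveled. For normalized methods,
that distance is bounded in advance, and the deterministic errors telescope
together. For gradient descent, the decrease of the objective bounds that
distance until an $\epsilon$-stationary point is found.

\appendix
\section{Related Work}
\label{app:related}

\paragraph{Convergence of LoRA.}
The closest work is \citet{wang2026}, and we know of no other proof of its
theorems. That paper also shows that plain LoRA-SGD can have infinite expected
gradient norm, a result we do not revisit. The stacked formulation and the
sufficient decrease of LoRA-GD are due to \citet{mu2026}. \citet{shou2026} prove
high-probability bounds for plain LoRA-SGD on finite sums of nonnegative smooth
losses. They also report a fixed-confidence bound for that method from an
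anonymous manuscript, which we know only through their description. Those bounds
concern a different algorithm and a different mode of convergence.

\paragraph{Normalized and variance-reduced methods.}
From \citet{cutkosky2020} we take the separation of the momentum error into bias
and noise, and the observation that a normalized step loses at most twice the
estimation error. The error recursion for STORM comes from \citet{cutkosky2019}.
The bound $\norm{V_t-V_0}\le t\gamma$ is used to control growing noise by
\citet{upadhyay2026} and by \citet{wang2026}. Our changes are to measure the bias
over a whole step and to sum it against a telescoping bound.

\paragraph{Majorants and trajectory length.}
Dominating the increments of a map by those of a scalar function is Kantorovich's
majorant principle from the theory of Newton's method; see \citet{ferreira2009}.
Lemma~\ref{lem:cubic} puts into this form the product rule that also underlies
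the local smoothness bound of \citet{wang2026}. Lemma~\ref{lem:pathwise} draws on
the familiar fact that the total lag of a moving average is controlled by the
total variation of its input. Bounding the length of a descent path by the
decrease of the objective is classical in {\L}ojasiewicz-type arguments; see
\citet{absil2005}.

\section{Proof of Section~\ref{sec:preliminaries}}
\label{app:preliminaries}

\subsection{Proof of Lemma~\ref{lem:cubic}}
\begin{proof}
Since $\norm{BA}\le s^2$, either choice of $h$ gives
$\norm{\nabla f(BA)}\le h+\rho s^2$, and hence $\norm{\nabla J(V)}\le\phi(s)$.
Next, write
\begin{align*}
  B'A'-BA&=(B'-B)A'+B(A'-A),\\
  \nabla J(V')-\nabla J(V)
  &=\bigl(\nabla f(B'A')-\nabla f(BA)\bigr)\star V'+\nabla f(BA)\star(V'-V).
\end{align*}
As $\norm{V'}\le s'$, the first line has norm at most
$(s'-s)s'+s(s'-s)=s'^2-s^2$. The second then has norm at most
$\rho(s'^2-s^2)s'+(h+\rho s^2)(s'-s)=\phi(s')-\phi(s)$.
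\end{proof}

\section{Proof of Section~\ref{sec:gd}}
\label{app:gd}

\subsection{Proof of Theorem~\ref{thm:gd}}
\begin{proof}
Write $g_t=\norm{\nabla J(V_t)}$ and $h_t=\norm{\nabla f(W_t)}$. Because
$5\rho d_t\eta_t\le1$ and $\rho\ge1$, step $t$ has length
$\eta_tg_t\le\eta_th_t\norm{V_t}\le\norm{V_t}/5$. For $U$ on the segment
$[V_t,V_{t+1}]$, apply Lemma~\ref{lem:cubic} with $h=h_t$, $s=\norm{V_t}$, and
$s'=s+\norm{U-V_t}\le6s/5$. On $[s,s']$ we have
$\phi'\le h_t+5\rho s^2\le1/\eta_t$, so
$\norm{\nabla J(U)-\nabla J(V_t)}\le\norm{U-V_t}/\eta_t$. Integrating along the
segment gives $J(V_{t+1})\le J(V_t)-\eta_tg_t^2/2$. Thus $J(V_t)\le J(V_0)$ and
\begin{equation}
  \sum_{t=0}^{T-1}\eta_tg_t^2\le2\Delta.
  \label{eq:budget}
\end{equation}
Also $h_t\le\sqrt{2\rho\Delta}$, since the smoothness of $f$ gives
\[
  f_\star\le f\bigl(W_t-\nabla f(W_t)/\rho\bigr)\le J(V_t)-\frac{h_t^2}{2\rho}.
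\]

Suppose that $g_t>\epsilon$ for all $t<T$. By~\eqref{eq:budget}, the trajectory
has length $\sum_{t<T}\eta_tg_t\le2\Delta/\epsilon$. Hence
$\norm{V_t}\le\norm{V_0}+2\Delta/\epsilon$ and $\eta_t\ge1/\Lambda$ for all
$t<T$. Now~\eqref{eq:budget} gives $T\epsilon^2/\Lambda<2\Delta$, contrary to the
choice of $T$.
\end{proof}

\section{Proof of Section~\ref{sec:nsgdm}}
\label{app:nsgdm}

\subsection{Proof of Lemma~\ref{lem:pathwise}}
\begin{proof}
For $0\le t<T$, define
\[
  e_t:=\max_{U\in[V_t,V_{t+1}]}\norm{P_t-\nabla J(U)}.
\]
On the whole segment $[V_t,V_{t+1}]$, the gradient is within
$\delta_t:=e_t+\norm{D_t-P_t}$ of $D_t$. By the mean value theorem, some $U$ on
this segment satisfies
\begin{equation}
  \frac{J(V_t)-J(V_{t+1})}{\gamma}
  =\inner{\nabla J(U)}{D_t/\norm{D_t}}
  \ge\norm{D_t}-\delta_t
  \ge\norm{\nabla J(V_t)}-2\delta_t.
  \label{eq:slope}
\end{equation}
This holds also when $D_t=0$.

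It remains to sum the $e_t$. For every $U\in[V_t,V_{t+1}]$,
\[
  P_t-\nabla J(U)
  =(1-\alpha)\bigl(P_{t-1}-\nabla J(V_t)\bigr)
   +\bigl(\nabla J(V_t)-\nabla J(U)\bigr).
\]
Set $e_{-1}:=\phi(s_0)$. Then $\norm{P_{t-1}-\nabla J(V_t)}\le e_{t-1}$: for
$t\ge1$ the point $V_t$ lies on the previous segment, and for $t=0$ this is
Lemma~\ref{lem:cubic}. Since $\norm{V_t}\le s_t$ and
$\norm{U-V_t}\le s_{t+1}-s_t$, that lemma also bounds the second term, and
\[
  e_t\le(1-\alpha)e_{t-1}+\phi(s_{t+1})-\phi(s_t).
\]
Summing over $0\le t<T$ gives
\[
  \alpha\sum_{t=0}^{T-1}e_t
  \le(1-\alpha)e_{-1}+\phi(s_T)-\phi(s_0)
  =\phi(s_T)-\alpha\phi(s_0).
\]
Now sum~\eqref{eq:slope} and use $J(V_0)-J(V_T)\le\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nsgdm}}
\begin{proof}
Apply Lemma~\ref{lem:pathwise} with $D_t=M_t$. The difference $N_t:=M_t-P_t$
satisfies $N_{-1}=0$ and
\[
  N_t=(1-\alpha)N_{t-1}+\alpha Z_t(W_t)\star V_t.
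\]
Given $\xi_0,\ldots,\xi_{t-1}$, the matrices $N_{t-1}$ and $V_t$ are fixed, and
the last term has mean zero and second moment at most $\alpha^2\sigma^2s_T^2$.
Therefore
\[
  \E\norm{N_t}^2\le(1-\alpha)\E\norm{N_{t-1}}^2+\alpha^2\sigma^2s_T^2,
\]
and induction gives $\E\norm{N_t}^2\le\alpha\sigma^2s_T^2$.

Let $\tau=T^{1/8}\ge1$, so that $\gamma T=\tau$, $\alpha T=\tau^4$,
$\sqrt\alpha=\tau^{-2}$, and $s_T\le c\tau$. Divide~\eqref{eq:pathwise} by $T$,
take expectations, and use Jensen's inequality:
\[
  \E\norm{\nabla J(V_I)}
  \le\frac\Delta\tau+\frac{2\phi(c\tau)}{\tau^4}+\frac{2\sigma c}{\tau}.
\]
Since $\phi(c\tau)\le(c\norm{\nabla f(0)}+\rho c^3)\tau^3$, this
proves~\eqref{eq:nsgdm}.
\end{proof}

\section{Proof of Section~\ref{sec:storm}}
\label{app:storm}

\subsection{Proof of Theorem~\ref{thm:storm}}
\begin{proof}
By unbiasedness and Jensen's inequality, Assumption~\ref{ass:smooth} holds with
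$\rho=\ell$. Apply Lemma~\ref{lem:pathwise} with $\gamma=\eta$ and $\alpha=1$.
Let $\tau=T^{1/6}\ge1$, so that $\eta=\tau^{-5}$, $a=\tau^{-4}$, and
$s_T\le c\tau$. Put $\kappa=2(\sigma c+\ell c^2)$.

The error $N_t:=D_t-\nabla J(V_t)$ starts at $N_0=Z_0(W_0)\star V_0$, so
$\E\norm{N_0}^2\le\kappa^2$. For $t\ge1$ we have $N_t=(1-a)N_{t-1}+Y_t$, where
\begin{align*}
  Y_t&=Z_t(W_t)\star V_t-(1-a)Z_t(W_{t-1})\star V_{t-1}\\
  &=Z_t(W_t)\star\bigl(V_t-(1-a)V_{t-1}\bigr)
    +(1-a)\bigl(Z_t(W_t)-Z_t(W_{t-1})\bigr)\star V_{t-1}.
\end{align*}
Given the past, $Y_t$ has mean zero. Lemma~\ref{lem:cubic} gives
$\norm{W_t-W_{t-1}}\le s_t^2-s_{t-1}^2\le2\eta s_T$. Centering does not increase
a second moment, so the bound in Assumption~\ref{ass:mss} also holds for $Z_t$.
By Minkowski's inequality,
\[
  \bigl(\E\norm{Y_t}^2\bigr)^{1/2}
  \le\sigma(\eta+as_T)+2\ell\eta s_T^2\le\kappa\tau^{-3}.
\]
Thus $\E\norm{N_t}^2\le(1-a)\E\norm{N_{t-1}}^2+\kappa^2/T$ for $t\ge1$. Summing
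and including $N_0$ gives $a\sum_{t=0}^{T-1}\E\norm{N_t}^2\le2\kappa^2$. As
$aT=\tau^2$, Jensen's inequality gives $\E\norm{N_I}\le\sqrt2\,\kappa/\tau$.

Finally, $\phi(s_T)-\phi(s_0)\le T\eta\,\phi'(s_T)$, so~\eqref{eq:pathwise}
yields
\[
  \E\norm{\nabla J(V_I)}
  \le\frac\Delta\tau
   +\frac{2\bigl(\norm{\nabla f(0)}+3\ell c^2\tau^2\bigr)}{\tau^5}
   +\frac{2\sqrt2\,\kappa}{\tau}.
\]
Using $\tau\ge1$ and $4\sqrt2\le6$ proves~\eqref{eq:storm}.
\end{proof}

\end{document}
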